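# The Price of Marginalization in Micro-Randomized Trials: A Two-Thirds Law for Causal Excursion Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A micro-randomized trial (MRT) randomizes each of $n$ individuals at $T$ time points. Its usual target, the causal excursion effect, conditions on a summary of the history and averages over the rest. We determine how much of the precision offered by repeated randomization survives this averaging.

We consider an immediate binary outcome and a constant log relative risk. Randomization probabilities are bounded away from 0 and 1, and the untreated success probability is bounded away from 0. The discarded history may change the effect by at most $\varepsilon\in(0,1]$, and dependence within an individual is otherwise arbitrary. For the best summary with $m\ge2$ levels, the minimax error is of order $(nN)^{-1/2}$ with
$$N=\min\{T,\ (mT/\varepsilon)^{2/3}\}.$$
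If the summaries must be nested over time, then $N=\min\{T,\ \varepsilon^{-2}\log(em)\}$. Both results hold uniformly in $n$, $T$, $m$ and $\varepsilon$, including $n=1$.

The two-thirds lower bound also covers moderation coefficients, history-dependent availability, and bounded continuous summaries measured with Gaussian noise. It is attained by a specially constructed summary and a weighted estimating equation. Under equal randomization, the standard unweighted estimator cannot guarantee $N$ of larger order than $m^2/\varepsilon^2$, however long the trial.

## 1. Introduction

Mobile health studies often enroll few people and follow them intensively. In a micro-randomized trial (MRT), a few dozen participants may contribute thousands of randomizations. Much of the appeal of the design comes from the hope that these randomizations can stand in for participants, so that standard errors behave like $(nT)^{-1/2}$.

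Qian et al. (2021) proposed that MRTs with binary outcomes be analyzed through the causal excursion effect. This is a log relative risk conditional on a summary $S_t$ of the history, which we call the moderator. Two features distinguish their proposal. The moderator may discard almost all of the history, and it may forget at one time point what it recorded at an earlier one. The first feature separates it from structural nested mean models, and the second from the marginal version of those models.

The two extreme choices of moderator are easy to understand. If the effect model holds given the full history, the estimating function is a martingale, and an individual is worth order $T$ independent observations. If it holds only marginally, individuals may differ persistently in their response, and the worth of an individual stays bounded as $T$ grows. Excursion effects were introduced to allow the choices in between. This raises a basic question: how much of the history must be retained for a longer trial to guarantee a more precise answer?

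We answer this question for an immediate outcome and a constant effect, under the positivity conditions of Section 3. Let $\varepsilon$ bound the effect modification that the moderator leaves out. Say that an individual is worth $N$ time points if the minimax error from $n$ individuals is $(nN)^{-1/2}$.

Our first contribution is the exact order of $N$ for the best moderator with $m\ge2$ levels, which is $\min\{T,(mT/\varepsilon)^{2/3}\}$. For fixed $\varepsilon$, no moderator with a bounded number of levels guarantees the $(nT)^{-1/2}$ rate, whatever estimator is used. Nevertheless, a suitable binary moderator makes the effect estimable from one person at rate $T^{-1/3}$.

Our second contribution is the corresponding result for nested moderators, for which $N$ has order $\min\{T,\varepsilon^{-2}\log(em)\}$. When $\varepsilon^2T$ is large, the full rate requires order $\varepsilon\sqrt T$ levels if the moderator may forget, and a number exponential in $\varepsilon^2T$ if it may not.

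Our third contribution is an estimator that attains the two-thirds rate for the moderator we construct. We also show that, under equal randomization, the standard unweighted estimator has a worst-case variance that does not vanish as $T$ grows, for any moderator with a fixed number of levels.

## 2. Preliminaries

### 2.1 Micro-randomized trials and moderators

In an MRT, the probability of treatment at each time point is set by the investigator and may depend on the participant's history. Randomization takes place only when the participant is available for treatment.

The BariFit trial analyzed by Qian et al. (2021) is a typical example. It followed 45 participants for 112 days. Each morning a food tracking reminder was sent with probability one half, and the outcome was whether the participant logged food that day. The primary analysis used no moderator. Secondary analyses used the day in study, gender, and the previous day's outcome. The last of these is not nested, because yesterday's outcome does not determine the outcome of the day before.

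### 2.2 Related literature and our contribution

Structural nested mean models (Robins, 1994) condition on the whole history. Robins (2004, Section 7) considered versions with a coarser conditioning set that grows over time. Conditioning sets that need not be nested appear in Neugebauer et al. (2007), Boruvka et al. (2018) and Qian et al. (2021). Guo, Richardson and Robins (2021) compare these approaches.

Work on precision has mostly kept $T$ fixed. Qian et al. (2021) derived the efficient score given the full history and left the marginal case open. Cheng, Bell and Qian (2026) obtained a bound under working assumptions that include zero correlation across time points, and identified non-nested moderators as the obstacle to a general formula. For general conditional moment restrictions, Chamberlain (1992) treats nested conditioning sets, and Hristache and Patilea (2011) characterize the bound for non-nested ones as a limit. These results describe the information at a given distribution. They do not say how it must grow with $T$.

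Sample size formulas for MRTs (Liao et al., 2016; Cohn, Qian and Murphy, 2023; Lin and Qian, 2026) use working assumptions on serial dependence. Shi and Dempsey (2025) study root-$T$ inference with $n$ fixed, under further conditions on the time series. We impose no decay of dependence, and we give matching upper and lower bounds for every $n$ and $T$. To our knowledge, neither of the two rates above has been derived before for these models.

Two results outside causal inference are close to ours. Paterson et al. (2009) bounded the overhang of a stack of blocks by comparing the second moment of a distribution with its mean absolute difference. We borrow that comparison in Appendix A.2 and apply a smoothed version to a posterior probability. Braverman, Garg and Zamir (2021) found a threshold at bias $T^{-1/3}$ for testing a coin with limited memory. There the observations are independent and the procedure is restricted. Here the procedure sees all the data, the moderator may be any function of the history, and the restriction lies in what is assumed about the dependence. Our bound $\varepsilon$ resembles the bias bound in the random sources of Santha and Vazirani (1986).

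## 3. Definition and assumptions

### 3.1 Notation and observed data

The data on one individual are $(X_1,A_1,Y_1,\ldots,X_T,A_T,Y_T)$. Here $X_t$ is a vector of covariates, $A_t\in\{0,1\}$ is the treatment, and $Y_t\in\{0,1\}$ is the proximal outcome. This is the case $\Delta=1$ of Qian et al. (2021), with the outcome listed separately from the covariates.

Let $H_t^-$ denote everything observed through $Y_{t-1}$, and let $H_t=(H_t^-,X_t)$. The vector $X_t$ includes the availability indicator $I_t$, and $A_t=0$ when $I_t=0$. The randomization probability $p_t=p_t(H_t)$ is known. We observe $n$ independent individuals with a common distribution, and $\mathbb P_n$ denotes their average.

A **moderator** is a sequence $S=(S_1,\ldots,S_T)$ in which $S_t$ is a vector-valued function of $H_t$. It has **at most $m$ levels** if each $S_t$ takes at most $m$ values. It is **nested** if $S_t$ is a function of $S_{t+1}$ for every $t<T$.

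Fix $\tau\in(0,1/2)$. Throughout, $c$ and $C$ denote positive constants that depend only on $\tau$ and may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$, and $\|\cdot\|_q$ for the $L^q$ norm.

### 3.2 Causal excursion effect

**Assumption 1 (Identification).** Observed data equal the potential outcomes under the treatments received. Given $H_t$, the treatment $A_t$ is independent of the future potential outcomes, and $0<p_t<1$ when $I_t=1$.

Let $\mu_{t,a}=E(Y_t\mid H_t,A_t=a)$. Qian et al. (2021) show that, under Assumption 1, the causal excursion effect and its fully conditional counterpart are
$$\beta_M(t,S_t)=\log\frac{E(\mu_{t,1}\mid S_t,I_t=1)}{E(\mu_{t,0}\mid S_t,I_t=1)},\qquad \beta_C(t,H_t)=\log\frac{\mu_{t,1}}{\mu_{t,0}}.$$
We maintain Assumption 1 and work with these expressions. The remaining assumptions concern available time points.

**Assumption 2 (Positivity).** $\tau\le p_t\le1-\tau$ and $\mu_{t,0}\ge\tau$.

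**Assumption 3 (Marginal model).** For some $\beta\in[-1,1]$, $\beta_M(t,S_t)=\beta$ for all $t$.

**Assumption 4 (Residual moderation).** $|\beta_C(t,H_t)-\beta_M(t,S_t)|\le\varepsilon$ for all $t$, where $\varepsilon\in(0,1]$.

Subject to these assumptions, covariates and outcomes may depend on the past in any way. In particular, treatments may have permanent effects.

### 3.3 Effective number of time points

Fix randomization probabilities that satisfy Assumption 2. Let $\mathcal P(S,\varepsilon)$ be the set of distributions with these randomization probabilities and $I_t\equiv1$ that satisfy Assumptions 2–4. The minimax error at 95% confidence is
$$\operatorname{err}_n(S,\varepsilon)=\inf\Big\{x>0:\ \text{some estimator }\hat\beta\text{ has }\sup_{P\in\mathcal P(S,\varepsilon)}P(|\hat\beta-\beta|>x)\le0.05\Big\}.$$
The estimator may use all the data, including the parts of the history that $S_t$ discards. The **effective number of time points** is
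$$N_n(S,\varepsilon)=\frac1{n\operatorname{err}_n(S,\varepsilon)^2}.$$

## 4. The price of marginalization

Define
$$N_{\rm all}=\min\{T,\ (mT/\varepsilon)^{2/3}\},\qquad N_{\rm nest}=\min\{T,\ \varepsilon^{-2}\log(em)\}.$$
Our main result is proved in Appendix C.

**Theorem 1.** Let $n\ge1$, $T\ge1$ and $\varepsilon\in(0,1]$, and fix any randomization probabilities that satisfy Assumption 2.

(a) For every integer $m\ge2$,
$$\sup\{N_n(S,\varepsilon):\ S\text{ has at most }m\text{ levels}\}\asymp N_{\rm all}.$$

(b) For every integer $m\ge1$,
$$\sup\{N_n(S,\varepsilon):\ S\text{ is nested and has at most }m\text{ levels}\}\asymp N_{\rm nest}.$$

In each part, the order is attained by a moderator that does not depend on $n$ or on the unknown distribution.

**Remark 1.** Part (b) with $m=1$ describes the fully marginal analysis, for which the effective number has order $\min\{T,\varepsilon^{-2}\}$. An effective number of order $T$ is attainable exactly when $m$ has order at least $\varepsilon\sqrt T$. For nested moderators, the condition is that $\log(em)$ has order at least $\varepsilon^2T$.

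**Remark 2.** If Assumption 4 is dropped, Theorem 1 holds with $\varepsilon=1$. Enlarging the model preserves the lower bounds on the error. The upper bounds use Assumption 4 only through one inequality in (B.1), which holds automatically when $\varepsilon=1$.

**Remark 3.** Choosing $S$ means choosing an assumption, since Assumption 3 depends on $S$. Theorem 1 measures the most that an assumption of a given coarseness can guarantee. It does not say that precision can be gained without cost by changing the moderator.

## 5. A lower bound for every estimator

The lower bound holds in a wider setting than Theorem 1. A **background** consists of the randomization probabilities, the conditional distributions of $X_t$ given $H_t^-$, and functions $\mu_{t,0}(H_t)\in[\tau,1-\tau]$. It specifies everything except $\mu_{t,1}$, including the availability mechanism.

Given a background, say that $S$ has **resolution at most $m$** if there are measures $\lambda_t$, each of total mass at most $m$, such that
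$$\Pr(S_t\in B,\ I_t=1\mid H_t^-)\le\lambda_t(B)\quad\text{for all histories and all measurable }B.\tag{1}$$

A moderator with at most $m$ levels satisfies (1) with counting measure. Continuous moderators can satisfy it too. Suppose $S_t$ is a function of $H_t^-$ with values in $[0,1]^d$, plus independent Gaussian noise with covariance $s^2$ times the identity. The supremum of its conditional densities then gives (1) with $m=\{1+(2\pi s^2)^{-1/2}\}^d$.

Write $\operatorname{Hel}^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. The next theorem is proved in Appendix A.

**Theorem 2.** Fix a background, a moderator with resolution at most $m$ for some $m\ge1$, and functions $f_t$ with $|f_t|\le1$. Let $\varepsilon\in(0,1]$ and $0<\delta\le\tau/6$. There are distributions $P_0$ and $P_1$ with this background, both satisfying Assumption 4, such that for all $t$
$$\beta_M(t,S_t)=0\ \text{ under }P_0,\qquad \beta_M(t,S_t)=\delta f_t(S_t)\ \text{ under }P_1,$$
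and
$$\operatorname{Hel}^2(P_0,P_1)\le C\delta^2N_{\rm all}.$$
If $I_t\equiv1$ and $S$ is nested with at most $m$ levels, the same statement holds with $N_{\rm nest}$.

**Remark 4.** The two distributions share a background, so knowing the covariate process and the untreated outcome model does not remove the bound. The functions $f_t$ are arbitrary, so the bound applies to the coefficient of any bounded feature in a linear model for $\beta_M$.

**Remark 5.** Here is the intuition for the exponent. Consider a stratum $\{S_t=s\}$ whose members have accumulated very different amounts of evidence about $\beta$. A small amount of residual moderation, aligned with that evidence, can produce the required marginal effect under both hypotheses from one and the same conditional outcome distribution. The next outcome in that stratum then carries no information.

New information is forced only in strata where the accumulated score varies by less than about $1/\varepsilon$. After $N$ units of information, the score is spread over a range of order $\sqrt N$, so such a stratum typically holds a fraction $1/(\varepsilon\sqrt N)$ of the population. With $mT$ strata in all, this suggests $N\approx mT/(\varepsilon\sqrt N)$.

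Moderators that look back a fixed distance obey a further bound, proved in Appendix D.

**Corollary 1.** Suppose the randomization probability is a constant in $[\tau,1-\tau]$. Suppose $S_t$ depends only on $X_1,\ldots,X_t$ and on the treatments and outcomes at the preceding $k\ge0$ time points. Then
$$N_n(S,\varepsilon)\le C\min\{T,\ (k+1)/\varepsilon^2\}.$$

## 6. An estimator that attains the bound

### 6.1 Construction of the moderator

Let $\theta=e^\beta$, $\Theta=[1/e,e]$ and $\kappa=\tau/2$. At available time points define
$$G_t=\frac{A_tY_t}{p_t},\qquad F_t=\frac{(1-A_t)Y_t}{1-p_t},\qquad \xi_t=G_t-\theta F_t.$$
Assumption 3 says that $E(\xi_t\mid S_t,I_t=1)=0$.

If $S_t$ recorded the running sums of $G$ and $F$ exactly, the $\xi_t$ would be uncorrelated and the full rate would follow. With only $m$ levels we economize in three ways. We hold the second sum close to a deterministic path, we record the first only approximately and only modulo a period, and we inspect only part of that period at each time point.

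Let $m\ge2$, and let $\rho\in(0,1)$ be a small constant. Set
$$R=\lfloor\rho N_{\rm all}/5\rfloor,\qquad \omega=\rho/\sqrt R,\qquad J=\lceil(1+\varepsilon\sqrt R)/\rho\rceil.$$
Divide the circle $\mathbb R/2\pi\mathbb Z$ into $J$ equal arcs. Divide the start of the trial into $R$ rounds of $\lceil J/(m-1)\rceil$ time points each. Within a round, assign every arc to one time point, with at most $m-1$ arcs per time point. Give the arcs that share a time point distinct labels from $\{1,\ldots,m-1\}$.

Start with $M_0=B_0=0$. In round $r$, proceed as follows.

1. Find the arc containing $\omega M_{r-1}$. Let $x_r$ be its midpoint and $t_r$ its time point in this round.
2. Let $a_r=1\{B_{r-1}\le\kappa(r-1)\}$.
3. If $a_r=1$, let $S_{t_r}$ be the label of the arc. In every other case, let $S_t=0$.
4. Put $G_{(r)}=a_rG_{t_r}$ and $F_{(r)}=a_rF_{t_r}$, read as zero when $a_r=0$. Update $M_r=M_{r-1}+G_{(r)}$ and $B_r=B_{r-1}+F_{(r)}$.

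After the last round, let $S_t=0$. This moderator has at most $m$ levels.

### 6.2 The estimator

For $\vartheta\in\Theta$, define
$$y_r(\vartheta)=x_r-\omega\kappa\vartheta(r-1),\qquad Q(\vartheta)=\Big\{\mathbb P_n\frac1R\sum_{r=1}^R\big|e^{\mathrm iy_r(\vartheta)}-1\big|^2\Big\}^{1/2}.$$
Let $\tilde\theta$ minimize $Q$ over the grid $\Theta\cap\{1/e+k/\sqrt R:\ k=0,1,\ldots\}$. The estimator is
$$\hat\beta=\log\left[\frac{\mathbb P_n\sum_r\cos\{y_r(\tilde\theta)\}\,G_{(r)}}{\mathbb P_n\sum_r\cos\{y_r(\tilde\theta)\}\,F_{(r)}}\right]_\Theta.\tag{2}$$
Here $[a/b]_\Theta$ is the point of $\Theta$ nearest to $a/b$ if $b>0$, and is 1 otherwise. The following result is proved in Appendix B.

**Theorem 3.** There are constants $\rho$, $N_0$ and $C$, depending only on $\tau$, with the following property. If $N_{\rm all}\ge N_0$, the $R$ rounds fit within $T$ time points. Suppose in addition that, wherever $S_t\ne0$, the individual is available and Assumptions 2–4 hold. Then for every $n\ge1$,
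$$\Pr\big\{|\hat\beta-\beta|>C(nN_{\rm all})^{-1/2}\big\}\le0.05.$$

**Remark 6.** Apart from truncation, (2) solves
$$\mathbb P_n\sum_td_t(S_t)\,\frac{A_t-p_t}{p_t(1-p_t)}\,e^{-A_t\beta}Y_t=0$$
for weights $d_t(S_t)$ that vanish when $S_t=0$. It therefore uses the same blipped-down outcome as Qian et al. (2021), and it needs no outcome model. The pilot $\tilde\theta$ is a frequency estimate of the kind studied by Rife and Boorstyn (1974). Restricting it to a grid in order to avoid sample splitting is Le Cam's (1986) discretization device.

### 6.3 The unweighted estimator

Consider the estimator of Qian et al. (2021) with $p_t\equiv1/2$, centering probability $1/2$, and only an intercept in both the effect model and the working model. It equals the log ratio of the pooled success rates at treated and untreated time points. Call it $\hat\beta_{\rm U}$. The next result is proved in Appendix D.

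**Theorem 4.** Suppose $p_t\equiv1/2$. For every $T$, every $\varepsilon\in(0,1]$ and every moderator with at most $m$ levels, there is a distribution in $\mathcal P(S,\varepsilon)$ with $\beta=0$ under which, as $n\to\infty$, $\sqrt n\,\hat\beta_{\rm U}$ is asymptotically normal with variance at least $\varepsilon^2/(8m^2)$.

For fixed $m$ and $\varepsilon$, this lower bound does not decrease with $T$. Under the moderator of Section 6.1, the squared error of (2) decreases like $T^{-2/3}$.

## 7. Application to trial design

**Sample size.** By Theorem 2 and inequality (C.1) below, a test with level 0.05 under $P_0$ and power 0.8 under $P_1$ requires
$$n\ \ge\ \frac c{\delta^2}\max\Big\{\frac1T,\ \Big(\frac{\varepsilon}{mT}\Big)^{2/3}\Big\}.$$
For fixed $m$ and $\varepsilon$, a sample size proportional to $1/(T\delta^2)$ therefore cannot be justified by the marginal model alone. A further assumption about dependence is necessary for every test, and not only for those in current use.

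**BariFit.** The four moderators in Section 2.1 satisfy Corollary 1 with $k\le1$. Each of the four fitted models contains the constant-effect model. The guaranteed effective number of days for estimating the intercept is thus at most $C/\varepsilon^2$, whatever the length of follow-up. Beyond that order, only additional participants improve the guarantee.

**Availability.** An availability rule acts as a hidden moderator. In a primary analysis with constant $S_t$ and full availability, the effective number has order $\min\{T,\varepsilon^{-2}\}$. Under an arbitrary availability mechanism, Theorem 2 with $m=1$ bounds it by $C\min\{T,(T/\varepsilon)^{2/3}\}$. Theorem 3 shows that this order is attained when $I_t$ is set equal to the binary moderator of Section 6.1. The assumption of a constant effect among available individuals can therefore be much stronger when availability depends on past responses.

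**Person-specific effects.** Suppose Assumptions 2–4 hold conditionally on a latent type, with $\beta$ depending on the type. Estimating one person's effect is then the case $n=1$ of Theorem 1. For fixed $\varepsilon$ and $m\ge2$, the best attainable error has order $T^{-1/3}$. With nested moderators, uniformly consistent estimation is impossible.

## 8. Discussion

We have determined how much precision a constant-effect excursion model with a given number of levels can guarantee. The answer depends sharply on whether the conditioning sets are nested. In the nested case, information grows logarithmically in the number of levels. In the general case it grows like the two-thirds power of the number of strata, until it reaches order $T$.

The results have several limitations. They concern the worst case, and a particular trial may be far more informative. The moderator of Section 6.1 shows that the lower bound cannot be improved, but it depends on $T$ and $\varepsilon$, and we do not propose it as a scientifically natural effect modifier. The constants have not been optimized and are not meant for direct use in a sample size calculator. The matching upper bounds are for a constant effect, although the lower bound covers general linear effect models.

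Two extensions seem worthwhile. One is to outcomes measured over overlapping windows of several time points. The other is to find the effective number for each given moderator, such as a dose count or a running adherence rate. Theorem 2 and Corollary 1 bound this number from above, but need not be sharp for a particular choice.

## Appendix A. Proof of Theorem 2

### A.1 Construction of the two distributions

Under $P_j$ we set $\mu_{t,1}=\mu_{t,0}(1+b_{t,j})$, for functions $b_{t,j}$ of $H_t$ to be chosen. Let
$$g_t(s)=e^{\delta f_t(s)}-1,\qquad \gamma=2\delta/\tau,$$
so that $|g_t|\le2\delta$.

Let $L_t$ be the likelihood ratio of $P_1$ to $P_0$ for the data through $Y_t$, with $L_0=1$. Since the background is shared, $L_{t-1}$ is also the likelihood ratio for $H_t$. Put $\Pi_t=L_t/(1+L_t)$ and $\bar P=(P_0+P_1)/2$, and write $\bar E$ for expectation under $\bar P$. Then $\bar E(\Pi_t\mid H_t)=\Pi_{t-1}$. Define
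$$v_t=\bar E\{(\Pi_t-\Pi_{t-1})^2\mid H_t\},\qquad \sigma^2=\sum_t\bar Ev_t=\bar E(\Pi_T-1/2)^2.$$
It suffices to bound $\sigma^2$, because
$$\operatorname{Hel}^2(P_0,P_1)\le\int\frac{(dP_1-dP_0)^2}{dP_1+dP_0}=8\sigma^2.\tag{A.1}$$

At a history where $b_{t,0}=0$ and $|b_{t,1}|\le3\delta$, the ratio $L_t/L_{t-1}$ is within $3\delta/\tau\le1/2$ of 1. The logistic function is $1/4$-Lipschitz, so at such a history
$$|\Pi_t-\Pi_{t-1}|\le\gamma.\tag{A.2}$$

**A simple pair.** Take $b_{t,0}=0$ and $b_{t,1}=g_t(S_t)$. The effects are as required, $\beta_C=\beta_M$, and (A.1) and (A.2) give $\operatorname{Hel}^2\le8\gamma^2T$. This proves the theorem when the relevant one of $N_{\rm all}$ and $N_{\rm nest}$ equals $T$.

The same pair works when $\delta>\tau^2\varepsilon/256$. Indeed, $\operatorname{Hel}^2\le2$ then gives $\operatorname{Hel}^2\le C\delta^2\min\{T,\varepsilon^{-2}\}$, and $\min\{T,\varepsilon^{-2}\}$ is at most both $N_{\rm all}$ and $N_{\rm nest}$.

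**The main pair.** Now assume $\delta\le\tau^2\varepsilon/256$. Set
$$\eta=\frac{8\delta}{\tau\varepsilon}\le\frac\tau{32},\qquad w=\frac{16\eta}\tau\le\frac12,$$
and note that $\gamma\le w/2$.

We proceed by induction on $t$. Suppose the two distributions of $H_t$ have been defined, with $L_{t-1}$ bounded away from zero and infinity. At unavailable histories put $b_{t,0}=b_{t,1}=0$.

Let $\nu_{0,s}$ be a regular conditional distribution of $H_t$ given $S_t=s$ under the finite measure $I_t\mu_{t,0}\,dP_0$. Put
$$\ell_t(s)=\int L_{t-1}\,d\nu_{0,s},\qquad \Lambda=L_{t-1}/\ell_t(S_t),\qquad d\nu_{1,s}=\Lambda\,d\nu_{0,s}.$$
Then $\nu_{1,s}$ is the corresponding conditional distribution for $P_1$. Under $P_j$ we have $\exp\beta_M(t,s)=1+\int b_{t,j}\,d\nu_{j,s}$. We therefore need
$$\int b_{t,0}\,d\nu_{0,s}=0,\qquad \int b_{t,1}\,d\nu_{1,s}=g_t(s).\tag{A.3}$$

The choice depends on the total variation distance
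$$d(s)=\nu_{1,s}(\Lambda>1)-\nu_{0,s}(\Lambda>1)=\tfrac12\int|\Lambda-1|\,d\nu_{0,s}.$$

*Case 1: $d(s)\ge\eta$.* Set
$$b_{t,0}=b_{t,1}=\frac{g_t(s)}{d(s)}\big\{1(\Lambda>1)-\nu_{0,s}(\Lambda>1)\big\}.$$
Then (A.3) holds and $|b_{t,j}|\le2\delta/\eta=\tau\varepsilon/4$. The two conditional outcome distributions coincide, so $\Pi_t=\Pi_{t-1}$.

*Case 2: $d(s)<\eta$.* Call the set $\mathcal K=\{|\Lambda-1|\le w\}$ the core of the stratum. By Markov's inequality,
$$\nu_{0,s}(\mathcal K^c)\le2\eta/w=\tau/8,\qquad \nu_{1,s}(\mathcal K^c)\le\tau/8+\eta\le\tau/4.\tag{A.4}$$
Set $b_{t,0}=0$ and $b_{t,1}=g_t(s)1_{\mathcal K}/\nu_{1,s}(\mathcal K)$. Then (A.3) holds and $|b_{t,1}|\le3\delta\le\tau\varepsilon/4$.

In both cases $\mu_{t,1}\in[7\tau/8,\ 1-3\tau/4]$, so the induction continues. Assumption 4 holds because $|\beta_C|+|\beta_M|\le\tau\varepsilon/2+\delta\le\varepsilon$.

Let $z_t(s)=\ell_t(s)/\{1+\ell_t(s)\}$. On a core, $|\log\Lambda|\le2w$, and hence $|\Pi_{t-1}-z_t(S_t)|\le w/2$. Together with (A.2), this gives
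$$\begin{aligned}&\Pi_t=\Pi_{t-1}&&\text{outside the cores},\\&v_t\le\gamma^2,\quad|\Pi_{t-1}-z_t(S_t)|\le w,\quad|\Pi_t-z_t(S_t)|\le w&&\text{on the cores}.\end{aligned}\tag{A.5}$$

### A.2 General moderators

Define the convex function
$$\varphi(x)=\begin{cases}x^2/(4w),&|x|\le2w,\\|x|-w,&|x|>2w,\end{cases}$$
which satisfies $0\le\varphi(x)\le|x|$. Let $(\Pi_t')$ be an independent copy of $(\Pi_t)$ under $\bar P$, and put
$$q_t(s)=\bar P\{|\Pi_{t-1}-z_t(s)|\le w\}.$$

Jensen's inequality gives $\bar E\varphi(\Pi_t-\Pi_t')\ge\bar E\varphi(\Pi_t-\Pi_{t-1}')$. Now condition on $(H_t,\Pi_{t-1}')$. The conditional mean of
$$\varphi(\Pi_t-\Pi_{t-1}')-\varphi(\Pi_{t-1}-\Pi_{t-1}')$$
is always nonnegative. Suppose $H_t$ lies in a core and $|\Pi_{t-1}'-z_t(S_t)|\le w$. By (A.5), both arguments then lie in $[-2w,2w]$, so the conditional mean equals $v_t/(4w)$. Summing over $t$,
$$\sum_t\bar E\{v_t\,q_t(S_t)\}\le4w\,\bar E|\Pi_T-\Pi_T'|\le6w\sigma.\tag{A.6}$$

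Next, $\Pi_{t-1}$ is a function of $H_t^-$. With the convention $0/0=0$, (A.5) and (1) give
$$\bar E\frac{v_t}{q_t(S_t)}\le\gamma^2\int\bar E\left[\frac{1\{|\Pi_{t-1}-z_t(s)|\le w\}}{q_t(s)}\right]\lambda_t(ds)\le\gamma^2m.\tag{A.7}$$

By the Cauchy–Schwarz inequality, (A.6) and (A.7) imply $\sigma^4\le6w\sigma\cdot\gamma^2mT$. Thus $\sigma^3\le C\delta^3mT/\varepsilon$. Inequality (A.1) now gives $\operatorname{Hel}^2\le C\delta^2(mT/\varepsilon)^{2/3}$.

### A.3 Nested moderators

Suppose $I_t\equiv1$ and $S$ is nested with at most $m$ levels. Let $\psi(u)=\max\{0,\ 1-u^2/(10w)^2\}$. For a variable $Z\in[0,1]$ and an event $\mathcal E$ of positive probability, define
$$\Phi(Z\mid\mathcal E)=\max_x\bar E\{\psi(Z-x)\mid\mathcal E\}\in[0,1].$$
Let $\Phi_t^-$ and $\Phi_t^+$ be the averages of $\Phi(\Pi_{t-1}\mid S_t=s)$ and $\Phi(\Pi_t\mid S_t=s)$ over the distribution of $S_t$ under $\bar P$.

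We first show that
$$\Phi_t^+\le\Phi_t^--\bar Ev_t/(10w)^2.\tag{A.8}$$
Nothing changes in a stratum of Case 1. In a stratum of Case 2, (A.4) and $\mu_{t,0}\in[\tau,1]$ show that the core has conditional probability at least $3/4$ under $P_0$ and $P_1$, and hence under $\bar P$.

Let $x^*$ maximize $\bar E\{\psi(\Pi_t-x)\mid S_t=s\}$. By (A.5), this expectation is at least $0.99\times0.75$ at $x=z_t(s)$. It is at most $0.36\times0.75+0.25=0.52$ when $|x-z_t(s)|>9w$. Hence $|x^*-z_t(s)|\le9w$.

On the core, both $\Pi_{t-1}-x^*$ and $\Pi_t-x^*$ therefore lie in $[-10w,10w]$, where $\psi$ is quadratic. Outside the core they are equal. The martingale property gives
$$\Phi(\Pi_t\mid S_t=s)=\bar E\{\psi(\Pi_{t-1}-x^*)\mid S_t=s\}-\frac{\bar E(v_t\mid S_t=s)}{(10w)^2},$$
and (A.8) follows.

Next, suppose a stratum $\mathcal E$ of $S_t$ splits into strata $\mathcal E_j$ of $S_{t+1}$ with conditional probabilities $\alpha_j$, of which $\alpha_1$ is the largest. Since $0\le\psi\le1$,
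$$\sum_j\alpha_j\Phi(\Pi_t\mid\mathcal E_j)\le\alpha_1\Phi(\Pi_t\mid\mathcal E_1)+1-\alpha_1\le\Phi(\Pi_t\mid\mathcal E)+\sum_j\alpha_j\log(1/\alpha_j).$$
Thus $\Phi_{t+1}^--\Phi_t^+$ is at most the conditional entropy of $S_{t+1}$ given $S_t$. By nesting, these conditional entropies sum to at most the entropy of $S_T$, which is at most $\log m$. Summing (A.8) gives
$$\sigma^2\le(10w)^2(1+\log m)\le C\delta^2\varepsilon^{-2}\log(em).$$
Together with (A.1), this proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

Constants $c$ and $C$ in this appendix do not depend on $\rho$ until $\rho$ is fixed in Step 4.

Wherever Assumptions 2–4 hold, we have $0\le F_t,G_t\le1/\tau$ and
$$E(F_t\mid H_t)\ge2\kappa,\qquad|\xi_t|\le3/\tau,\qquad|E(\xi_t\mid H_t)|\le5\varepsilon,\qquad E(\xi_t\mid S_t)=0.\tag{B.1}$$
The third bound follows from $E(\xi_t\mid H_t)=\theta\mu_{t,0}(e^{\beta_C-\beta}-1)$.

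**Step 1: the rounds fit.** We have $J\le(2+\varepsilon\sqrt R)/\rho$ and $m-1\ge\max(1,m/2)$. Since $N_{\rm all}\le T$ and $\varepsilon N_{\rm all}^{3/2}/m\le T$,
$$R\Big\lceil\frac J{m-1}\Big\rceil\le\frac{3R}\rho+\frac{2\varepsilon R^{3/2}}{\rho m}\le\frac{3T}5+\frac{2T}5=T.$$

**Step 2: basic bounds.** Let $\mathcal F_r$ be generated by an individual's data through round $r$, and put $\xi_{(r)}=G_{(r)}-\theta F_{(r)}$. The variables $a_r$, $x_r$ and $t_r$ are $\mathcal F_{r-1}$-measurable. Hence
$$E(F_{(r)}\mid\mathcal F_{r-1})\ge2\kappa a_r,\qquad|E(\xi_{(r)}\mid\mathcal F_{r-1})|\le5\varepsilon.$$
Splitting $\xi_{(r)}$ into its conditional mean and a martingale difference shows that, for $\mathcal F_{r-1}$-measurable $u_r$,
$$\Big\|\sum_ru_r\xi_{(r)}\Big\|_2\le C(\sqrt R+\varepsilon R)\max_r\|u_r\|_2.\tag{B.2}$$

For any function $g$, the variable $g(x_r)\xi_{(r)}$ is a sum over the time points in round $r$ of terms $g_t(S_t)\xi_t$ with $g_t(0)=0$. By (B.1),
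$$E\{g(x_r)\xi_{(r)}\}=0.\tag{B.3}$$

Let $D_r=\kappa r-B_r$. It can decrease only when $D_{r-1}\ge0$, so $D_r\ge-1/\tau$. Put $\lambda=4\kappa\tau^2$. When $a_r=1$, Hoeffding's lemma gives
$$E\{e^{\lambda(D_r-D_{r-1})}\mid\mathcal F_{r-1}\}\le e^{-\lambda\kappa/2}.$$
When $a_r=0$, we have $D_r<\kappa$. Therefore $Ee^{\lambda D_r}\le e^{-\lambda\kappa/2}Ee^{\lambda D_{r-1}}+e^{\lambda\kappa}$, and it follows that $\|D_r\|_2\le C$.

Let $V_r(\vartheta)=M_r-\vartheta B_r$ and $h=\rho/(1+\varepsilon\sqrt R)$. Note that
$$1/J\le h\le\rho,\qquad\omega\le2h,\qquad\varepsilon h\le\omega.$$
We have $y_r(\vartheta)-\omega V_{r-1}(\vartheta)=(x_r-\omega M_{r-1})-\omega\vartheta D_{r-1}$. The first term is at most $\pi/J$ in absolute value, modulo $2\pi$. Thus for every $\vartheta\in\Theta$,
$$\big\|e^{\mathrm iy_r(\vartheta)}-e^{\mathrm i\omega V_{r-1}(\vartheta)}\big\|_2\le Ch.\tag{B.4}$$

**Step 3: the phase stays near zero.** Write $V_r=V_r(\theta)$, whose increments are $\xi_{(r)}$. Taylor's theorem, (B.3) and (B.4) give
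$$\begin{aligned}E\{\cos(\omega V_{r-1})-\cos(\omega V_r)\}&\le\omega E\big[\{\sin(\omega V_{r-1})-\sin y_r(\theta)\}\xi_{(r)}\big]+C\omega^2\\&\le C\omega\varepsilon h+C\omega^2\le C\omega^2.\end{aligned}$$
Summing over rounds yields $E|e^{\mathrm i\omega V_r}-1|^2\le C\omega^2R=C\rho^2$. By (B.4), $EQ(\theta)^2\le C\rho^2$.

Some grid point lies within $R^{-1/2}$ of $\theta$, and its value of $Q$ differs from $Q(\theta)$ by at most $\kappa\rho$. By Markov's inequality, with probability at least $0.98$,
$$Q(\theta)\le C\rho,\qquad Q(\tilde\theta)\le C\rho,\qquad\mathbb P_n|D_R|\le C.\tag{B.5}$$

**Step 4: the pilot and the denominator.** For $R\ge2$ and $|u|\le\pi$,
$$\frac1R\sum_{r=0}^{R-1}|e^{\mathrm iur}-1|^2\ge c\min(1,R^2u^2).\tag{B.6}$$
If $R|u|\ge2\pi$, this follows from $|\sum_re^{\mathrm iur}|\le\pi/|u|$. Otherwise it follows from $|e^{\mathrm iur}-1|\ge2|u|r/\pi$ for $r\le R/2$.

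Take $u=\omega\kappa(\tilde\theta-\theta)$, which satisfies $|u|\le\pi$. By the triangle inequality, the left side of (B.6) is at most $\{Q(\theta)+Q(\tilde\theta)\}^2$. If $\rho$ is small enough, (B.5) therefore implies $R|u|\le C\rho$, that is,
$$|\tilde\theta-\theta|\le C/\sqrt R.\tag{B.7}$$

Since $1-\cos y=|e^{\mathrm iy}-1|^2/2$, on the event (B.5) the denominator in (2) is at least
$$\mathbb P_nB_R-\frac{RQ(\tilde\theta)^2}{2\tau}\ge\kappa R-C-C\rho^2R.$$
Fix $\rho$ small enough, and then $N_0$ large enough, that $R\ge2$, (B.7) holds, and this last expression is at least $\kappa R/2$.

**Step 5: the numerator.** Fix a nonrandom $\vartheta\in\Theta$ with $|\vartheta-\theta|\le C/\sqrt R$, and define
$$\Psi(\vartheta)=\sum_r\cos\{y_r(\vartheta)\}\,\xi_{(r)}.$$
It has mean zero by (B.3). Write $c_r=\cos\{\omega V_{r-1}(\vartheta)\}$ and decompose
$$\Psi(\vartheta)=\sum_rc_r\{V_r(\vartheta)-V_{r-1}(\vartheta)\}+(\vartheta-\theta)\sum_rc_rF_{(r)}+\sum_r\{\cos y_r(\vartheta)-c_r\}\xi_{(r)}.$$
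By Taylor's theorem, the first sum is within $C\omega R$ of $\sin\{\omega V_R(\vartheta)\}/\omega$, so it is bounded by $C\sqrt R$. The second term is also bounded by $C\sqrt R$. By (B.2) and (B.4), the third has $L^2$ norm at most $Ch(\sqrt R+\varepsilon R)=C\rho\sqrt R$. Hence
$$E\{\mathbb P_n\Psi(\vartheta)\}^2\le CR/n.$$

At most $C$ grid points lie in the range (B.7), and they form a nonrandom set. By Chebyshev's inequality and a union bound, $|\mathbb P_n\Psi(\vartheta)|\le C\sqrt{R/n}$ at all of them with probability at least $0.99$.

The ratio in (2) differs from $\theta$ by $\mathbb P_n\Psi(\tilde\theta)$ divided by the denominator. With probability at least $0.97$, this difference is at most $C/\sqrt{nR}$ in absolute value. Truncation to $\Theta$ cannot increase it, the logarithm is Lipschitz on $\Theta$, and $R\asymp N_{\rm all}$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Lower bounds on the error

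Total variation is bounded by Hellinger distance, and squared Hellinger distance is subadditive over products. Thus
$$\operatorname{TV}(P_0^n,P_1^n)\le\sqrt n\,\operatorname{Hel}(P_0,P_1).\tag{C.1}$$

Let $N$ be $N_{\rm all}$ in part (a) and $N_{\rm nest}$ in part (b). Apply Theorem 2 with $I_t\equiv1$, $\mu_{t,0}\equiv1/2$, $f_t\equiv1$ and $\delta=c/\sqrt{nN}$. Both distributions belong to $\mathcal P(S,\varepsilon)$. For small $c$, the right side of (C.1) is at most $1/2$.

An estimator with error below $\delta/2$ at 95% confidence would distinguish the two distributions with total error probability at most $0.1$. This would force a total variation distance of at least $0.9$. Hence $\operatorname{err}_n\ge\delta/2$, and so $N_n\le CN$.

### C.2 The constant moderator

**Lemma C.1.** If $S_t$ is constant, then $N_n(S,\varepsilon)\ge c\min\{T,\varepsilon^{-2}\}$.

*Proof.* Use $\hat\beta=\log[\mathbb P_n\sum_tG_t/\mathbb P_n\sum_tF_t]_\Theta$. By (B.1), $\sum_t\xi_t$ has mean zero and $L^2$ norm at most $C(\sqrt T+\varepsilon T)$.

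The variables $F_t-\mu_{t,0}$ are bounded martingale differences, so the denominator is at least $\kappa T$ except with probability $C/(nT)$. When $nT$ exceeds a constant, Chebyshev's inequality gives an error of at most $C(T^{-1/2}+\varepsilon)/\sqrt n$ with probability $0.95$. When $nT$ is below that constant, the same bound follows from $|\hat\beta-\beta|\le2$. ∎

Part (a) now follows from Theorem 3 when $N_{\rm all}\ge N_0$, and from Lemma C.1 otherwise.

### C.3 A nested moderator

Let $\ell=\lceil\varepsilon^{-2}\rceil$ and $J=\lfloor\min\{T/\ell,\ c_0\log m\}\rfloor$, where $c_0$ is chosen below. If $J$ is smaller than a constant $J_0$, then $N_{\rm nest}\le C\min\{T,\varepsilon^{-2}\}$ and Lemma C.1 applies. We may therefore assume $J\ge J_0$, in which case $J\ell\asymp N_{\rm nest}$.

Divide the first $J\ell$ time points into $J$ blocks of length $\ell$. In this subsection, $M_j$ and $B_j$ denote the sums of $G_t$ and $F_t$ over the first $j$ blocks, and $U_j=M_j-\theta B_j$. Azuma's inequality and (B.1) give
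$$\|U_j-U_{j-1}\|_4\le C/\varepsilon,\qquad\Pr(B_j<\kappa j\ell)\le e^{-cj\ell}.\tag{C.2}$$
For each individual, let $\theta^\circ$ be $[M_1/B_1]_\Theta$ rounded to the nearest multiple of $\varepsilon$. By (C.2), $\|\theta^\circ-\theta\|_4\le C\varepsilon$.

**The moderator.** Put $z_0=z_0'=0$ and
$$z_j=\lfloor\varepsilon(M_j-\theta^\circ B_j)\rfloor,\qquad z_j'=\lfloor\varepsilon^2B_j\rfloor,\qquad\Gamma_j=\sum_{i\le j}\big(|z_i-z_{i-1}|+|z_i'-z_{i-1}'|\big).$$
The $i$th summand is at most $C+\varepsilon|U_i-U_{i-1}|+\varepsilon\ell|\theta^\circ-\theta|/\tau$, so its mean is at most $C$. Choose a constant $K$, depending only on $\tau$, such that $\Pr(\Gamma_J>KJ)\le0.005$.

The record after block $j\ge1$ consists of the residue of the integer $\theta^\circ/\varepsilon$ modulo $J$, together with the pairs $(z_i,z_i')$ for which $i\le j$ and $\Gamma_i\le KJ$. Storing only a residue is a form of binning (Slepian and Wolf, 1973). During block $j$, let $S_t$ be the record after block $j-1$, which is empty when $j=1$. After block $J$, let $S_t$ be the final record.

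This moderator is nested. Since $\sum_{k\in\mathbb Z}2^{-|k|}=3$, at most $2^{KJ}9^j$ vectors in $\mathbb Z^{2j}$ have absolute sum at most $KJ$. The number of records is therefore at most
$$J\sum_{j=0}^J2^{KJ}9^j\le e^{C_1J}$$
for a constant $C_1$. Taking $c_0=1/C_1$ gives at most $m$ levels.

**The estimator.** Let $a_j=1\{\Gamma_{j-1}\le KJ\}$, which is a function of $S_t$ throughout block $j$. Define
$$\hat\beta=\log\left[\frac{\mathbb P_n\sum_ja_j(M_j-M_{j-1})}{\mathbb P_n\sum_ja_j(B_j-B_{j-1})}\right]_\Theta,\qquad W_j=\sum_{i\le j}a_i(U_i-U_{i-1}).$$
By (B.1), $EW_J=0$.

To bound the variance, let $\theta^\dagger$ be the point of $\theta^\circ+J\varepsilon\mathbb Z$ nearest to $\theta$, taking the smaller point in a tie. For fixed $\theta$, it is a function of the stored residue. If $\theta^\dagger\ne\theta^\circ$, then $J\varepsilon\le|\theta^\circ-\theta^\dagger|\le2|\theta^\circ-\theta|$. Hence
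$$|\theta^\circ-\theta^\dagger|\le\frac{4|\theta^\circ-\theta|^2}{J\varepsilon},\qquad\|\theta^\circ-\theta^\dagger\|_2\le\frac{C\varepsilon}J.$$

Put $\hat U_j=z_j/\varepsilon+(\theta^\dagger-\theta)z_j'/\varepsilon^2$. Then
$$|U_j-\hat U_j|\le\frac1\varepsilon+\frac{|\theta^\circ-\theta|}{\varepsilon^2}+|\theta^\circ-\theta^\dagger|\frac{J\ell}\tau,$$
and so $\|U_j-\hat U_j\|_2\le C/\varepsilon$.

The product $a_j\hat U_{j-1}$ is a function of $S_t$ throughout block $j$, so it is orthogonal to $U_j-U_{j-1}$. Also, $W_{j-1}=U_{j-1}$ when $a_j=1$. Consequently
$$EW_j^2-EW_{j-1}^2=E\{a_j(U_j-U_{j-1})^2\}+2E\{a_j(U_{j-1}-\hat U_{j-1})(U_j-U_{j-1})\}\le C/\varepsilon^2,$$
which gives $EW_J^2\le CJ\ell$.

By (C.2) and the choice of $K$, an individual contributes at least $\kappa J\ell$ to the denominator with probability at least $0.99$, provided $J_0$ is large. All contributions are nonnegative. By Markov's inequality, their average is at least $\kappa J\ell/2$ with probability at least $0.98$.

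Chebyshev's inequality for $\mathbb P_nW_J$ now gives $|\hat\beta-\beta|\le C/\sqrt{nJ\ell}$ with probability at least $0.95$. This proves part (b). ∎

## Appendix D. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Hold the covariates at fixed values and set $\mu_{t,0}=1/2$. Split the time points into residue classes modulo $k+1$, and regard each class as a separate trial. Apply the nested case of Theorem 2 to each class, with $m=1$ and $f_t\equiv1$. Let the classes be independent under both $P_0$ and $P_1$.

Then $\mu_{t,1}$ depends only on the past of the class containing $t$, whereas $S_t$ depends only on the other classes. The two are independent, so $\beta_M(t,S_t)$ equals 0 under $P_0$ and $\delta$ under $P_1$. Assumption 4 is inherited from the separate trials. By subadditivity,
$$\operatorname{Hel}^2(P_0,P_1)\le C\delta^2\min\{T,\ (k+1)/\varepsilon^2\}.$$
The argument of Appendix C.1 completes the proof. ∎

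*Proof of Theorem 4.* Hold the covariates at fixed values. Let $U_0$ be an unobserved uniform variable on $(0,1)$, and define
$$Z_t=(2A_t-1)(2Y_t-1),\qquad U_t=U_{t-1}+Z_t.$$
We construct the distribution recursively. The variable $U_{t-1}$ has no atoms, because $U_{t-1}-U_0$ is an integer. Let $\mathsf F_{t-1}$ be its distribution function, so that $g_t=2\mathsf F_{t-1}(U_{t-1})-1$ is uniform on $[-1,1]$. Let $\bar g_t(S_t)$ be a conditional median of $g_t$ given $S_t$, and put
$$b_t=(\varepsilon/2)\operatorname{sgn}\{g_t-\bar g_t(S_t)\}.$$
Draw $A_t$ as an independent fair coin, and draw $Y_t$ with success probability $(1+A_tb_t)/2$.

For the observed data, $\mu_{t,0}=1/2$ and $\mu_{t,1}=\{1+E(b_t\mid H_t)\}/2$. Since $E(b_t\mid S_t)=0$ and $|b_t|\le\varepsilon/2$, this distribution belongs to $\mathcal P(S,\varepsilon)$ with $\beta=0$.

Let primes denote an independent copy. We have $E(Z_t\mid U_0,H_t)=b_t/2$. By convexity of the absolute value,
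$$\begin{aligned}E|U_t-U_t'|-E|U_{t-1}-U_{t-1}'|&\ge E\{\operatorname{sgn}(U_{t-1}-U_{t-1}')(Z_t-Z_t')\}\\&=E(g_tb_t)=\frac\varepsilon2E|g_t-\bar g_t(S_t)|.\end{aligned}$$
The variable $g_t$ has density $1/2$. On any event of probability $q$, the integral of $|g_t-x|$ is therefore at least $q^2/2$, for every constant $x$. Summing over at most $m$ strata gives $E|g_t-\bar g_t(S_t)|\ge1/(2m)$.

Summing over $t$ and using the triangle inequality,
$$E\Big|\sum_tZ_t-\sum_tZ_t'\Big|\ge\frac{\varepsilon T}{4m},\qquad\text{so}\qquad\operatorname{var}\Big(\sum_tZ_t\Big)\ge\frac{\varepsilon^2T^2}{32m^2}.$$

Both pooled success rates converge to $1/2$. By the delta method, $\hat\beta_{\rm U}$ has influence function $(2/T)\sum_tZ_t$. Its asymptotic variance is therefore at least $\varepsilon^2/(8m^2)$. ∎
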